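# Higher Eigenvalues, Bounded Degree, and the Approximability of Independent Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider graphs of maximum degree $d$ whose normalized Laplacian has a bounded number of eigenvalues above $1+\mu$, where $1/d\le\mu\le1/2$. Guruswami and Sinop used the Lasserre hierarchy to approximate maximum independent set in such graphs within a factor $O(\mu d)$. We show how far this guarantee can be improved. For fixed $d\ge16$ and $1/d\le \mu\le(\ln d)^{-1-\varepsilon}$, and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the best ratio achievable in randomized polynomial time is

$$\Theta_\varepsilon\left(\mu d\cdot\frac{\ln(1/\mu)}{\ln d}\right).$$

For larger $\mu$, our upper and lower bounds differ by a factor $O(\ln\ln d)$. Under the same assumption, the ratio $O(\mu d)$ is therefore optimal up to a constant exactly when $\mu\le d^{-\Omega(1)}$.

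The main result is the lower bound, which holds even when no eigenvalue exceeds $1+\mu$. It is a reduction from 2-to-1 games that uses column selection to control the spectrum of a sparse random conflict graph.

## 1 Introduction

Spectral assumptions can make hard optimization problems easier to approximate. Guruswami and Sinop [GS11] gave a general method for exploiting them, with guarantees that depend on the eigenvalues that remain once a few outliers are set aside. Their last application is to independent sets. Suppose a graph has maximum degree $d$, and all but $r$ eigenvalues of its normalized Laplacian are at most $1+\mu$, with $1/d\le\mu<1$. Their algorithm achieves a ratio arbitrarily close to $2\mu d/(1-\mu)$, in polynomial time for fixed parameters [GS11, Theorem 37]. They observe that this beats the degree-based algorithms then known once $\mu$ drops to about $1/\ln d$.

The degree alone is now fairly well understood: the best ratio is $d/\ln^2d$, up to powers of $\ln\ln d$ [AKS11, BK19, BGG18]. That does not tell us what the spectral assumption is worth. In this work we find the joint dependence on $d$ and $\mu$, up to constant factors, in all but a narrow part of the range $1/d\le\mu\le1/\ln d$.

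**Perspective.** In a regular graph with no outlying eigenvalue, Hoffman's bound says that independent sets have density at most about $\mu$. The greedy algorithm finds density about $1/d$, and the quotient is $\mu d$. In locally sparse graphs one can beat the greedy bound by a factor $\ln d$, so one might hope for the ratio $\mu d/\ln d$. Our lower bound shows that a factor $\ln(1/\mu)$ of this gain is out of reach.

### 1.1 Summary of results

Let $A$ be the adjacency matrix of a graph, $D$ its diagonal matrix of degrees, and $\mathcal L=I-D^{-1/2}AD^{-1/2}$; isolated vertices are ignored. Let $\mathcal G(d,\mu,r)$ be the class of graphs of maximum degree at most $d$ in which at most $r$ eigenvalues of $\mathcal L$ exceed $1+\mu$. Throughout, $d\ge16$ and $\mu\ge1/d$, and we write $\bar\mu=\min\{\mu,1/\ln d\}$.

- **Hardness** (Theorem 8): Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every randomized polynomial-time algorithm for the independence number $\alpha(G)$ on $\mathcal G(d,\mu,0)$ has ratio
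$$\Omega\left(\frac{\bar\mu d}{\ln d}\cdot\ln\frac{e}{\bar\mu\ln d}\right).$$

- **Algorithm** (Theorem 17): On $n$-vertex graphs in $\mathcal G(d,\mu,r)$, one can find an independent set in randomized time $n^{O(r+1)}2^{O(d)}$ with ratio
$$O\left(\frac{\bar\mu d}{\ln d}\cdot\ln\frac1{\bar\mu}\right).$$

The implied constants are absolute. If $\mu\le(\ln d)^{-1-\varepsilon}$, then $\ln\frac{e}{\mu\ln d}\ge\frac{\varepsilon}{1+\varepsilon}\ln\frac1\mu$, so the two bounds match. For example, when $\mu=d^{-\gamma}$ with $0<\gamma\le1$ and $d$ is large, the ratio of [GS11] can be improved by a factor $\Theta(1/\gamma)$ and no more.

**Remark 1** (What remains open). We do not determine the leading constant. For $\mu>(\ln d)^{-1-\varepsilon}$, a gap of up to $O(\ln\ln d)$ remains. This range includes graphs with no spectral assumption. For those, our lower bound is the known $\Omega(d/\ln^2d)$, and our upper bound is $O(d\ln\ln d/\ln^2d)$. □

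### 1.2 Our Techniques

Our hard instances are unions of complete $k$-partite graphs with parts of size about $\Delta$. Each vertex lies in $m\approx\ln d/\ln k$ of them, so $d\approx mk\Delta$. When the pieces are assembled at random, the largest independent set has density $O(m/d)$. This is a factor $\ln k$ below that of a random $d$-regular graph.

We assemble the pieces according to a long code test in which the $m$ queries are only weakly correlated, with squared correlation about $1/m$. This allows a planted independent set of density about $1/(mk)$. The weak correlation serves two purposes. Through hypercontractivity, it keeps the soundness exponentially small in $m$. It also keeps the negative eigenvalues of the $m$ pieces at a vertex from adding up.

The second statement holds only in expectation, and the sampled graph can have bad eigenvalues. We remove them by writing $A\succeq-C^TC$ and selecting most of the columns of $C$ so that the resulting submatrix has small norm. The discarded columns are far more numerous than the planted set and could contain it. We show that if they do, they reveal a good labeling of the game, which is just as useful to the reduction.

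The algorithm uses the spectrum to bound the edge mass of an SDP solution. It then rounds by a sequential process in which vertex weights are martingales and edge weights are supermartingales.

### 1.3 Related work on independent sets

The degree-only lower bound $\Omega(d/\ln^2d)$ was proved under the Unique Games Conjecture by Austrin, Khot and Safra [AKS11]. Bhangale and Khot [BK19] removed that assumption. Bansal, Gupta and Guruganesh [BGG18] matched it up to powers of $\ln\ln d$. Independent sets under other spectral assumptions are studied in [BHK24, BHSV25], mainly at densities near $1/2$.

Conflict graphs go back to [FGL⁺96], and their sparsification to Trevisan [Tre01]. The closest reductions to ours are those of Lee and Manurangsi [LM24] for graphs without large induced stars, and of Lee, Svensson and Thiery [LST25] for set packing. Hajiaghayi and Mittal [HM26] recently settled the leading constant for both problems. Those reductions also use a large alphabet to save a logarithm, but they do not bound the spectrum. Many-query noise tests were analyzed by hypercontractivity in [MNT16]. Column selection by Grothendieck–Pietsch factorization was made algorithmic by Tropp [Tro09], and applied to sparse random graphs in [LLV17].

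Our algorithm mostly combines known ideas. The gain from locally colorable neighborhoods is due to Alon [Alo96] and Johansson [Joh96], and [BGG18] used it to round hierarchies. Our process is a one-pass variant of Johansson's, in the style of Martinsson [Mar25]. The Gaussian step is a soft version of Halperin's rounding [Hal02]. Outlying eigenvalues are handled by subspace enumeration [Kol10, ABS10].

### 1.4 Organization

Section 2 gives the relaxation and the results we quote. Section 3 introduces the graphs used in the lower bound. Section 4 contains the reduction, with the analysis of its test deferred to Section 5. The algorithm is in Section 6, and numerical accuracy is treated in Appendix A.

## 2 The semidefinite program and other preliminaries

**Definition 1** (Neighborhood SDP). A solution for $G=(V,E)$ consists of a unit vector $x_\emptyset$ and vectors $x_v$ for $v\in V$. Writing $p_v=\|x_v\|^2$, we require:

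1. $\langle x_v,x_\emptyset\rangle=p_v$ for all $v$, and $\langle x_u,x_v\rangle=0$ for all $uv\in E$.
2. For each $u$ there is a distribution $\mathcal D_u$ on independent subsets $J$ of the neighborhood of $u$, with $\Pr[v\in J]=p_v$ for every neighbor $v$.

These constraints are implied by $d$ rounds of the Lasserre hierarchy.

A *2-to-1 game* has left variables $U$ with labels in $[2q]$, right variables $W$ with labels in $[q]$, and a multiset $\mathcal E$ of constraints. Each constraint $e=(u,w)$ carries an exactly two-to-one map $\pi_e:[2q]\to[q]$. A labeling $\omega$ satisfies $e$ if $\pi_e(\omega(u))=\omega(w)$. The *value* is the largest fraction of constraints that one labeling satisfies. We assume every variable is in some constraint, and we always sample variables in proportion to their degrees.

**Theorem 2** ([DKK⁺18, KMS18]). *For every $\eta>0$ there is a $q$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.*

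Let $\xi_i$ be independent bits of mean $\beta\in(0,1)$, and put $\chi_i=(\xi_i-\beta)/\sqrt{\beta(1-\beta)}$. Every function of $\xi$ is a multilinear polynomial $g=\sum_R\hat g(R)\prod_{i\in R}\chi_i$. Its influences are $\mathrm{Inf}_i(g)=\sum_{R\ni i}\hat g(R)^2$. We write $g(\Gamma)$ for the same polynomial evaluated at independent standard Gaussians.

**Fact 3** (Invariance and hypercontractivity [MOO10, O'D14]).

1. *Suppose $g$ has degree at most $t$, variance at most $1$, and all influences at most $\tau$. If $\psi$ has bounded third derivative, then $|\mathbb E\psi(g)-\mathbb E\psi(g(\Gamma))|\le O_{t,\beta,\psi}(\sqrt\tau)$.*
2. *For even $m\ge2$, $\ \mathbb E\,g(\Gamma)^m\le\big(\sum_R(m-1)^{|R|}\hat g(R)^2\big)^{m/2}$.*

**Fact 4** (Dual form of the $\pi/2$ theorem [Nes98]). *For every real matrix $C$ with columns $c_\ell$,*
$$\min\{\mathsf{Tr}\,\Lambda:\Lambda\text{ diagonal},\ \Lambda\succeq C^TC\}\le\frac\pi2\max_{s_\ell=\pm1}\|Cs\|^2=\frac\pi2\Big(\sup_{\|f\|\le1}\sum_\ell|\langle c_\ell,f\rangle|\Big)^2 .$$

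**Fact 5** (Symmetrization and contraction [LT91]). *For independent bounded random vectors $c_\ell$,*
$$\mathbb E\sup_{\|f\|\le1}\sum_\ell|\langle c_\ell,f\rangle|\le\sup_{\|f\|\le1}\sum_\ell\mathbb E|\langle c_\ell,f\rangle|+4\Big(\sum_\ell\mathbb E\|c_\ell\|^2\Big)^{1/2}.$$

## 3 Case Study: Conflict Graphs

**Definition 6.** Fix $N$ *nodes* and $k$ *colors*. A *port* is a pair consisting of a node and a color. A *link* is a sequence of $m$ ports; it *visits* these ports and their nodes. A family of links is *simple* if no link visits a node twice and no two links share two nodes. In the *conflict graph* of the family, two links are adjacent if they visit a common node with different colors. A coloring $\sigma$ of the nodes *satisfies* a link if $\sigma(v)=a$ for each of its ports $(v,a)$.

Let $B$ be the port-by-link matrix that counts visits. Let $\Pi$ be the orthogonal projection onto the functions on ports that sum to zero at every node.

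**Lemma 7.** *Let $G$ be the conflict graph of a simple family. Then $\alpha(G)$ is the largest number of links satisfied by one coloring, and $A\succeq-(\Pi B)^T(\Pi B)$.*

*Proof.* A set of links is independent exactly when it uses at most one color at each node. This gives the first claim.

Let $K$ be the matrix on ports with entry $1$ for two distinct ports of the same node, and $0$ elsewhere. Simplicity gives $A=B^TKB$. Also $K=(k-1)(I-\Pi)-\Pi\succeq-\Pi$. □

The following estimates motivate our parameters. Take $n_0=Nk\Delta/m$ uniformly random links, so that each port has about $\Delta$ visits. Once $k\Delta\le k^{m/4}$, a union bound over the $k^N$ colorings gives $\alpha(G)=O(n_0/(k\Delta))$. A planted independent set of density $1/(mk)$ would then create a gap of order $\Delta/m$.

Bounding $\|B\|^2$ by row and column sums gives only $\mu d=O(m\Delta)$, and hence a gap of order $\mu d/m^2$. To reach $\mu d/m$ we need $\|\Pi B\|^2=O(\Delta)$.

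## 4 Hardness of Independent Set

An algorithm *approximates $\alpha$ within $\rho$* if, with high probability, it outputs a number in $[\alpha(G)/\rho,\alpha(G)]$.

**Theorem 8** (Main theorem). *There is an absolute constant $c>0$ such that the following holds for all $d\ge16$ and $1/d\le\mu\le1/\ln d$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm approximates $\alpha$ on $\mathcal G(d,\mu,0)$ within*
$$c\cdot\frac{\mu d}{\ln d}\cdot\ln\frac e{\mu\ln d}.$$

The class grows with $\mu$, so this also gives the bound in Section 1.1 for $\mu>1/\ln d$. We derive it from the following statement.

**Theorem 9.** *Let $m\ge4$ be even, and let $k\ge2000$ and $\Delta\ge m$ be integers with $k\Delta\le k^{m/4}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm approximates $\alpha$ on $\mathcal G\big(10mk\Delta,\,10^8/(mk),\,0\big)$ within a factor less than $\Delta/(256m)$.*

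*Proof of Theorem 8.* Put $h=\ln\frac e{\mu\ln d}$, so that $1\le h\le\ln d$, and put $X=\mu dh/\ln d$. Let $m$ be the least even integer that is at least $4\ln d/h$. Then $4\le m\le6\ln d/h$. Set
$$k=\left\lceil\frac{10^8}{m\mu}\right\rceil,\qquad\Delta=\left\lfloor\frac d{10mk}\right\rfloor .$$
We have $10^8/(m\mu)\ge10^8e^{h-1}/6\ge2000e^h$. Hence $k\ge2000$ and $k^{m/4}\ge d\ge k\Delta$. Also $mk\le2\cdot10^8/\mu$, which gives
$$\frac{\Delta+1}m\ge\frac X{1.2\cdot10^{10}}.$$

Take $c=10^{-13}$. If $\Delta<m$, then $cX<1$ and there is nothing to prove. Otherwise Theorem 9 applies. Its class is contained in $\mathcal G(d,\mu,0)$, and $\Delta/(256m)\ge(\Delta+1)/(512m)>cX$. □

The rest of this section proves Theorem 9.

### 4.1 The test

Fix a 2-to-1 game. Put $\beta=1/(4mk)$, and let $M$ be the least multiple of $m(4mk)^{2q}$ with $M\ge10^4m^3k\Delta$. For every $w\in W$ and $y\in[k]^q$, create $M\deg(w)$ nodes of *type* $(w,y)$. There are $N=M|\mathcal E|k^q$ nodes in all.

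A *seed* is a pair $(u,\xi)$ with $u\in U$ and $\xi\in\{0,1\}^{2q}$. In a random seed, $u$ is a random left variable and the bits $\xi_i$ are independent with mean $\beta$.

**Definition 10** (Random port of a seed). Given $(u,\xi)$, proceed as follows.

1. Choose a uniformly random constraint $e=(u,w)$ at $u$.
2. Independently for each $j\in[q]$, define a bit $z_j$. If $\xi_i=1$ for some $i\in\pi_e^{-1}(j)$, set $z_j=1$. Otherwise set $z_j=0$ with probability $(1-1/k)/(1-\beta)^2$, and $z_j=1$ with the remaining probability.
3. Choose $a\in[k]$ uniformly. Set $y_j=a$ where $z_j=1$. Choose the other $y_j$ independently and uniformly from $[k]\setminus\{a\}$.
4. Output $(v,a)$, where $v$ is a uniformly random node of type $(w,y)$.

Step 2 is well defined because $2\beta\le1/k$. For a function $f$ on ports, let $Tf(u,\xi)$ be the expected value of $f$ at this random port.

**Theorem 11** (Main technical theorem). *There is $\eta_0=\eta_0(m,k)>0$ such that the following hold for every game.*

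1. *A random port of a random seed is uniformly distributed over all $Nk$ ports.*
2. *If $\Pi f=f$, then $\mathbb E(Tf)^2\le\frac1m\mathbb Ef^2$.*
3. *Suppose the game has value at most $\eta_0$. For a coloring $\sigma$, let $f(v,a)=\mathbf 1[\sigma(v)=a]$. Then $\mathbb E(Tf)^m\le2k^{-m/2}$.*

*Expectations involving $Tf$ are over a random seed, and $\mathbb Ef^2$ is over a uniform port.*

The proof is in Section 5. We reduce from Theorem 2, with $\eta\le\eta_0$ and $\eta<(\beta/80)^2$.

### 4.2 The reduction

Let $n_0=Nk\Delta/m$. For each seed, create exactly $n_0\Pr[(u,\xi)]$ links; this is an integer by the choice of $M$. Each link draws its $m$ ports from its seed as in Definition 10, and all draws are independent. By Theorem 11(1), each port has $\Delta$ visits in expectation.

Let $B$ be the matrix of all $n_0$ links, and let $C=\Pi B$, with columns $c_\ell$. We delete links in four steps.

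1. Delete every link that visits a node twice or shares two nodes with another link.
2. Delete every link that has a port visited by more than $10\Delta$ of the original links.
3. By semidefinite programming, find a diagonal $\Lambda\succeq C^TC$ whose trace is within $1$ of the minimum. Delete every link with $\Lambda_{\ell\ell}>2\cdot10^5\Delta$.
4. Call a node *light* if fewer than $k\Delta/100$ remaining links visit it. While some link visits at least $m/2$ light nodes, delete it.

Let $Z$ be the set of deleted links, and let $G$ be the conflict graph of the rest. The construction takes polynomial time.

**Claim 12.** *The graph $G$ always belongs to $\mathcal G\big(10mk\Delta,\,10^8/(mk),\,0\big)$.*

*Proof.* Step 1 makes the family simple, and Step 2 bounds the degrees by $10mk\Delta$.

A surviving link visits more than $m/2$ nodes that are not light. At each of them it has at least $k\Delta/100-10\Delta\ge k\Delta/200$ neighbors. These are all distinct by simplicity, so every degree is at least $mk\Delta/400$.

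Lemma 7 and Step 3 give $A\succeq-2\cdot10^5\Delta\cdot I$. Therefore $D^{-1/2}AD^{-1/2}\succeq-\frac{8\cdot10^7}{mk}I$. □

**Claim 13.** *With probability at least $0.89$, we have $|Z|\le n_0/4$.*

*Proof.* Any one draw lands on a given node with probability at most $1/M$. So a link visits some node twice with probability at most $m^2/M$.

Now condition on the ports of one link. It has at most $m^2$ ordered pairs $(v,v')$ of distinct nodes. Other links make at most $k\Delta$ visits to $v$ in expectation. After such a visit, the same link also visits $v'$ with probability at most $m/M$. So our link shares two nodes with another with probability at most $m^3k\Delta/M$.

The number of other links at any one of its ports is a sum of independent indicators with mean at most $\Delta$. It reaches $10\Delta$ with probability at most $(e/10)^{10\Delta}\le e^{-13\Delta}$. Since $m\le\Delta$, Steps 1 and 2 together delete the link with probability at most $3\cdot10^{-4}$. With probability at least $0.99$, they delete at most $0.03n_0$ links.

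For Step 3, let $\|f\|\le1$ and $f'=\Pi f$. The ports of a link are independent given its seed, so Theorem 11 gives
$$\sum_\ell\mathbb E\langle c_\ell,f\rangle^2=n_0\Big(m\,\mathbb E(f')^2+m(m-1)\,\mathbb E(Tf')^2\Big)\le\frac{2mn_0}{Nk}=2\Delta .$$
Also $\mathbb E\|c_\ell\|^2\le m+m^2/M\le2\Delta$. By Fact 5 and Cauchy–Schwarz,
$$\mathbb E\sup_{\|f\|\le1}\sum_\ell|\langle c_\ell,f\rangle|\le\sqrt{2\Delta n_0}+4\sqrt{2\Delta n_0}\le8\sqrt{\Delta n_0}.$$
With probability at least $0.9$, the supremum is at most $80\sqrt{\Delta n_0}$. Fact 4 then gives $\mathsf{Tr}\,\Lambda\le2\cdot10^4\Delta n_0$, so Step 3 deletes at most $n_0/10$ links.

Each deletion in Step 4 removes at least $m/2$ visits to light nodes. A node loses fewer than $k\Delta/100$ visits after it becomes light. Hence this step deletes at most $N(k\Delta/100)/(m/2)=n_0/50$ links. □

### 4.3 Games of small value

**Claim 14.** *If the game has value at most $\eta$, then $\alpha(G)<8n_0/(k\Delta)$ with probability at least $1-k^{-N}$.*

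*Proof.* Put $s=8n_0/(k\Delta)=8N/m$, which is an integer, and fix a coloring. The $n_0$ links are satisfied independently. By Theorem 11(3), their probabilities sum to at most $2n_0k^{-m/2}$. So at least $s$ of them are satisfied with probability at most
$$\left(\frac{2e\,n_0k^{-m/2}}s\right)^s\le\big(k\Delta\cdot k^{-m/2}\big)^s\le k^{-ms/4}=k^{-2N}.$$
Take a union bound over the $k^N$ colorings and apply Lemma 7. □

### 4.4 Games of large value

Fix $u\in U$, and consider a uniformly random link among those whose seed has left variable $u$. Call the label $i$ *spoiled at $u$* if
$$\Pr[\ell\in Z\mid\xi_i=1]\ge\Pr[\ell\in Z]+\tfrac14 .$$
The functions $\chi_i$ are orthonormal on these links, and a spoiled label has $\mathbb E[\mathbf 1_Z\chi_i]\ge\sqrt\beta/4$. By Bessel's inequality, at most $16/\beta$ labels are spoiled at $u$.

This defines a random labeling of the game. Each $u$ takes a uniformly random spoiled label, or the label $1$ if none is spoiled. Each $w$ chooses a random constraint $e'=(u',w)$, draws a fresh label $i$ for $u'$ by the same rule, and takes $\pi_{e'}(i)$. Let $\mathrm{val}(Z)$ be the expected fraction of constraints satisfied. It can be computed from $Z$ in polynomial time.

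**Claim 15.** *If the game has value at least $1-\eta$, then with probability at least $0.88$, either $\mathrm{val}(Z)>\eta$ or $\alpha(G)\ge n_0/(32mk)$.*

*Proof.* Let $\omega$ be an optimal labeling. Call a link *planted* if its seed has $\xi_{\omega(u)}=1$. There are exactly $\beta n_0$ planted links.

Color each node of type $(w,y)$ with $y_{\omega(w)}$. By Definition 10, this coloring satisfies every planted link whose $m$ sampled constraints are all satisfied by $\omega$. The expected fraction of planted links that sample a violated constraint is at most $m\eta$. With probability at least $1-8m\eta\ge0.99$, this fraction is at most $1/8$. Assume that this event and the event of Claim 13 both hold.

**Case 1:** $\Pr_u[\omega(u)\text{ is spoiled at }u]\le1/4$. Then the fraction of planted links that lie in $Z$ is at most $\frac14+\frac14+|Z|/n_0\le\frac34$. So at least $\beta n_0/8=n_0/(32mk)$ links survive and are satisfied.

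**Case 2:** This probability exceeds $1/4$. Call a constraint $(u,w)$ *good* if $\omega$ satisfies it and $\omega(u)$ is spoiled at $u$. Let $\phi_w$ be the fraction of constraints at $w$ that are good, so $\mathbb E_w\phi_w\ge1/4-\eta\ge1/5$.

The random labeling agrees with $\omega$ at $w$ with probability at least $\phi_w\beta/16$. Independently, it agrees with $\omega$ at the left end of a good constraint with probability at least $\beta/16$. Hence
$$\mathrm{val}(Z)\ge(\beta/16)^2\,\mathbb E_w\phi_w^2\ge(\beta/80)^2>\eta.\qquad\square$$

*Proof of Theorem 9.* Suppose an algorithm with ratio less than $\Delta/(256m)$ exists. By repetition, we may assume its error probability is at most $0.01$. Given a game, construct $Z$ and $G$. By Claim 12 we may run the algorithm on $G$. Accept if $\mathrm{val}(Z)>\eta$, or if the output is at least $8n_0/(k\Delta)$.

A game of value at least $1-\eta$ is accepted with probability at least $0.87$, by Claim 15. A game of value at most $\eta$ always has $\mathrm{val}(Z)\le\eta$. By Claim 14, it is accepted with probability at most $0.01+k^{-N}$. Theorem 2 now gives $\mathsf{NP}\subseteq\mathsf{BPP}$. □

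## 5 The Test and Its Analysis

We begin with a consequence of Fact 3.

**Lemma 16.** *For every $\delta>0$ there is $\tau=\tau(m,k,\delta)>0$ with the following property. Let $g$ be a $[0,1]$-valued function of $\xi$ with $\sum_Rm^{|R|}\hat g(R)^2\le1/k$ and all influences at most $\tau$. Then $\mathbb Eg^m\le k^{-m/2}+\delta$.*

*Proof.* Fix a smooth, compactly supported $\psi$ with $0\le\psi(s)\le s^m$ everywhere and $\psi(s)=s^m$ on $[0,1]$. Let $g'$ be the part of $g$ of degree at most $t$. Then $\mathbb E(g-g')^2\le m^{-t}$.

Since $\psi$ is Lipschitz, a large enough $t$ gives $\mathbb Eg^m=\mathbb E\psi(g)\le\mathbb E\psi(g')+\delta/2$. For small enough $\tau$, Fact 3 gives
$$\mathbb E\psi(g')\le\mathbb E\,g'(\Gamma)^m+\delta/2\le k^{-m/2}+\delta/2.\qquad\square$$

*Proof of Theorem 11.* For a random seed, the constraint $e$ is uniform. Given $e$, the bits $z_j$ are independent with mean $1/k$. So given $e$ and $a$, the string $y$ is uniform. This proves (1).

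Let $f$ be a function on ports. Let $F_w(z)$ be its expectation over Steps 3 and 4 of Definition 10, which depend only on $w$ and $z$. For $e=(u,w)$, put $g_e(\xi)=\mathbb E[F_w(z)\mid e,\xi]$. Then $g_u:=Tf(u,\cdot)$ is the average of $g_e$ over the constraints at $u$.

Expand $F_w=\sum_S\hat F_w(S)\prod_{j\in S}\varphi_j$ in the orthonormal basis given by $\varphi_j=(kz_j-1)/\sqrt{k-1}$. Put $b=\sqrt{\beta/(1-\beta)}$, so that $(1-\xi_i)/(1-\beta)=1-b\chi_i$. If $\pi_e^{-1}(j)=\{i,i'\}$, then
$$\Pr[z_j=0\mid e,\xi]=(1-1/k)(1-b\chi_i)(1-b\chi_{i'}),$$
and therefore
$$\mathbb E[\varphi_j\mid e,\xi]=\sqrt{k-1}\,\big(b\chi_i+b\chi_{i'}-b^2\chi_i\chi_{i'}\big).$$
The $z_j$ are independent given $e$ and $\xi$. So the term indexed by $S$ contributes only to coefficients $\hat g_e(R)$ with $\pi_e(R)=S$. For every $t>0$ we get
$$\sum_{R:\,\pi_e(R)=S}t^{|R|}\hat g_e(R)^2=\kappa(t)^{|S|}\hat F_w(S)^2,\qquad\kappa(t)=(k-1)(2tb^2+t^2b^4).\tag{1}$$
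Since $b^2\le1/(3mk)$, we have $\kappa(m)\le\frac23+\frac1{9k}\le1$ and $\kappa(1)\le\kappa(m)/m\le1/m$.

*Proof of (2).* If $\Pi f=f$, every $F_w$ has mean zero. By Equation (1) and two uses of Jensen's inequality,
$$\mathbb E(Tf)^2\le\mathbb E_e\mathbb E\,g_e^2\le\tfrac1m\mathbb E_w\mathbb EF_w^2\le\tfrac1m\mathbb Ef^2 .$$

*Proof of (3).* Now $F_w$ takes values in $[0,1]$ and has mean $1/k$, so $\mathbb EF_w^2\le1/k$. Equation (1) with $t=m$, and convexity, give
$$\sum_Rm^{|R|}\hat g_u(R)^2\le1/k\quad\text{for every }u.\tag{2}$$

Put $I_w(j)=\sum_{S\ni j}2^{-|S|}\hat F_w(S)^2$, so that $\sum_jI_w(j)\le1$. Equation (1) with $t=1$, and convexity, give
$$\mathrm{Inf}_i(g_u)\le\mathbb E_{e=(u,w)}\,I_w(\pi_e(i)).$$
Label each $u$ by a coordinate of largest influence in $g_u$. Label each $w$ at random, using $j$ with probability at least $I_w(j)$. The expected fraction of satisfied constraints is at least $\mathbb E_u\max_i\mathrm{Inf}_i(g_u)$, so this quantity is at most $\eta_0$.

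Take $\delta=k^{-m/2}/2$, let $\tau$ be given by Lemma 16, and set $\eta_0=\delta\tau$. For all but a $\delta$ fraction of $u$, every influence of $g_u$ is at most $\tau$. By Equation (2) and Lemma 16, $\mathbb E(Tf)^m\le k^{-m/2}+2\delta=2k^{-m/2}$. □

## 6 Algorithm for Independent Set

**Theorem 17.** *Let $d\ge16$, $\mu\ge1/d$ and $\bar\mu=\min\{\mu,1/\ln d\}$. Given an $n$-vertex graph $G\in\mathcal G(d,\mu,r)$, a randomized algorithm running in time $n^{O(r+1)}2^{O(d)}$ finds an independent set of expected size*
$$\Omega\left(\frac{\ln d}{\bar\mu d\ln(1/\bar\mu)}\right)\cdot\alpha(G).$$

Independent repetition turns this into a high probability guarantee.

### 6.1 Bounding the edge mass

**Lemma 18.** *In the stated time one can find a solution of the neighborhood SDP for which $P=\sum_vp_v$ satisfies $P\ge\alpha(G)/2$ and $\sum_{uv\in E}p_up_v\le2\mu dP$.*

*Proof.* The matrix $A+\mu D$ is positive semidefinite on a subspace of codimension at most $r$, and hence so is $A+\mu dI$. So $A$ has at most $r$ eigenvalues below $-\mu d$. Let $f_i$ be orthonormal eigenvectors for them. Then
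$$A+(\mu d+1)I+n\sum_if_if_i^T\succeq0.\tag{3}$$
For every choice of numbers $c_i\in[-n,n]$ that are multiples of $1/(2n)$, maximize $P-Q$ to additive error $1/4$, where
$$Q=n\sum_i\Big\|\sum_vf_i(v)x_v-c_ix_\emptyset\Big\|^2 .$$
Keep the best solution found. For one choice of the $c_i$, the integral solution given by a maximum independent set has $Q\le1/4$. So our solution has $P-Q\ge\alpha(G)-1/2$. It follows that $P\ge\alpha(G)/2$ and $Q\le P$.

Let $Y$ be the Gram matrix of the vectors $x_v-p_vx_\emptyset$, which are orthogonal to $x_\emptyset$. Then $\mathsf{Tr}\,Y\le P$ and $n\sum_if_i^TYf_i\le Q$. On edges, $Y_{uv}=-p_up_v$. Taking the inner product of (3) with $Y$ gives
$$2\sum_{uv\in E}p_up_v\le(\mu d+1)P+Q\le3\mu dP.\qquad\square$$

### 6.2 The rounding algorithm

The rounding starts from weights $\nu_v\ge0$ and processes the vertices in a fixed order. At the turn of $u$, let $t$ be its current weight if that is at most $1/2$, and let $t=0$ otherwise. Then do exactly one of the following.

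- With probability $t$, add $u$ to the output $\mathcal I$ and set the weights of its later neighbors to zero.
- With probability $t$, sample $J\sim\mathcal D_u$. Multiply the weight of each later neighbor $v$ by $2/p_v$ if $v\in J$, and by zero otherwise.
- With probability $1-2t$, do nothing.

Zero weights stay zero, so $\mathcal I$ is independent.

**Lemma 19.** *Suppose the initial weights satisfy $\nu_v\le\delta/2$ for some $\delta<1$, and that $p_v\ge p_0>0$ whenever $\nu_v>0$. Then*
$$\mathbb E|\mathcal I|\ge\sum_v\nu_v-\frac{2\ln(2/p_0)}{\ln(1/\delta)}\sum_{uv\in E}\nu_u\nu_v .$$

*Proof.* Write $\nu'_v$ for the current weight of $v$. A step that affects it multiplies it by a factor of mean $0+2t+(1-2t)=1$. So $\nu'_v$ is a martingale.

For an edge $uv$, a step that affects just one endpoint preserves the expectation of $\nu'_u\nu'_v$. A step that affects both multiplies this expectation by $1-2t$, since $J$ cannot contain both. So $\nu'_u\nu'_v$ is a supermartingale.

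Fix $v$ with $\nu_v>0$, and put $H(s)=s\ln(s/\nu_v)$ and $H(0)=0$. The weight $\nu'_v$ is always either zero or at least $\nu_v$, so $H(\nu'_v)\ge0$. At the turn of an earlier neighbor $u$, the conditional expected change in $H(\nu'_v)$ is
$$tp_vH(2\nu'_v/p_v)-2tH(\nu'_v)=2t\nu'_v\ln(2/p_v)\le2\nu'_u\nu'_v\ln(2/p_0).$$
So at the turn of $v$ we have $\mathbb EH(\nu'_v)\le2\ln(2/p_0)\sum_u\nu_u\nu_v$, where the sum is over earlier neighbors. If $\nu'_v>1/2$, then $H(\nu'_v)\ge\nu'_v\ln(1/\delta)$. Hence
$$\Pr[v\in\mathcal I]=\mathbb E\big[\nu'_v\,\mathbf 1[\nu'_v\le\tfrac12]\big]\ge\nu_v-\frac{\mathbb EH(\nu'_v)}{\ln(1/\delta)}.$$
Summing over $v$ completes the proof. □

### 6.3 Choosing the initial weights

*Proof of Theorem 17.* Take the solution from Lemma 18, and put $\theta=\bar\mu d$ and $L=\ln(1/\bar\mu)\ge1$. It suffices to find an independent set of expected size $\Omega(P\ln d/(\theta L))$. Let $V_1=\{v:p_v\ge\bar\mu^2\}$.

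**Case 1:** $\theta\le\sqrt d$. Then $\bar\mu=\mu$ and $L\ge\frac12\ln d$, and sampling with alterations suffices, as in [GS11]. Pick each $v$ independently with probability $p_v/(4\theta)$, and delete one endpoint of every picked edge. The expected size is at least $P/(4\theta)-2\theta P/(4\theta)^2=P/(8\theta)$.

**Case 2:** $\sum_{v\in V_1}p_v<P/2$. Then $n\ge P/(2\bar\mu^2)$. The greedy algorithm finds at least $n/(2d)\ge P/(4\theta\bar\mu)\ge P\ln d/(4\theta)$ vertices.

**Case 3:** Neither case above applies. Let $\Gamma_v$ be the inner product of one standard Gaussian vector with the unit vector along $x_v-p_vx_\emptyset$. If $p_v=1$, then $v$ has no neighbor in $V_1$ and any unit vector will do. On an edge inside $V_1$, the correlation of $\Gamma_u$ and $\Gamma_v$ is at most $-\sqrt{p_up_v}$.

Put $\gamma=\sqrt{(\ln d)/2}$ and $\tau=\ln d/(768\,\theta L)$. Set $\nu_v=0$ outside $V_1$, and
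$$\nu_v=\tau p_v\,e^{\gamma\Gamma_v-\gamma^2/2}\,\mathbf 1[\Gamma_v\le\gamma]\qquad(v\in V_1).$$
Then $\mathbb E\nu_v=\tau p_v/2$ on $V_1$. Since $\theta>\sqrt d$, we also have $\nu_v\le\tau d^{1/4}\le d^{-1/8}/2$. Dropping the indicators gives
$$\sum_{uv\in E}\mathbb E\,\nu_u\nu_v\le\tau^2\sum_{uv\in E}p_up_v\,e^{-\gamma^2\sqrt{p_up_v}} .$$
The last sum is at most $2\mu dP$ by Lemma 18. Because $se^{-\gamma^2s}\le1/(e\gamma^2)$, it is also at most
$$\sum_{uv\in E}\frac{\sqrt{p_up_v}}{e\gamma^2}\le\frac{dP}{e\ln d}.$$
It is therefore at most $2\theta P$.

Apply Lemma 19 with $\delta=d^{-1/8}$ and $p_0=\bar\mu^2$, noting that $\ln(2/p_0)\le3L$. This gives
$$\mathbb E|\mathcal I|\ge\frac{\tau P}4-\frac{48L}{\ln d}\cdot2\theta\tau^2P=\frac{\tau P}8=\Omega\left(\frac{P\ln d}{\theta L}\right).\qquad\square$$

## A Approximately Solving the SDPs

Describe a solution of the neighborhood SDP by the numbers $p_v$ and the inner products $\langle x_u,x_v\rangle$ of non-adjacent pairs. The feasible region is convex and bounded, and it can be separated in time $n^{O(1)}2^{O(d)}$. It contains the full-dimensional simplex spanned by the independent sets of size at most two, and hence a known ball of radius $n^{-O(1)}$.

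The ellipsoid method [GLS88] finds a nearly optimal, nearly feasible rational point. Moving it slightly toward the center of this ball makes it exactly feasible. The distributions $\mathcal D_u$ are then found by linear programming.

The extra identity matrix in (3) leaves room to replace each $f_i$ by a rational vector within distance $n^{-4}$. Lemma 19 holds for any initial weights that satisfy its hypotheses, so inverse polynomial precision suffices in Section 6.3. In Step 3 of the reduction, an approximately feasible $\Lambda$ becomes exactly feasible after adding a small multiple of the identity.
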